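# FairSketch: Optimal One-Shot Group-Fairness Calibration in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated post-processing can reach the Bayes-optimal classifier under *global* and *local* fairness constraints, but the known multi-class methods that do so communicate repeatedly. Two questions arise when each client may speak only once: (i) *how long must its message be?* (ii) *Does the answer depend on the fairness criterion?* We answer both. For $m$ classes and error $\varepsilon$ in risk and fairness, the optimal message has about $\varepsilon^{-2(m-1)/(m+\kappa)}$ bits. Here $\kappa=m$ for demographic parity and equal opportunity, $\kappa=m-1$ for equalized odds, and $\kappa=2$ when the whole confusion matrix is constrained. The bounds are tight up to constants for the first two criteria and up to logarithms for the others. Thus multi-class equalized odds is polynomially harder than equal opportunity, yet needs $o(1/\varepsilon)$ bits for every fixed $m$. A deterministic protocol, named FairSketch, attains these rates. The lower bounds hold for randomized protocols with two clients and any sufficiently small fixed fairness tolerances.

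## 1 Introduction

A model trained by federated learning (FL) may have to treat sensitive groups alike in the pooled population (*global fairness*) and at each client (*local fairness*). Neither requirement implies the other [4].

Zhang et al. [1] characterize the Bayes-optimal multi-class classifier under both requirements. Their post-processing method, FedFACT, approaches it by exchanging dual variables over many rounds. Duan et al. [3] need only one exchange. However, they replace each client's region of achievable true positive rates by an inscribed simplex, which gives up Bayes optimality.

Obtaining both advantages presents two challenges. (i) *Compressing a client's whole accuracy-fairness trade-off.* A client that speaks once does not know which operating point the others will require. Describing its options as a general convex body costs $\varepsilon^{-(m-1)}$ bits for equalized odds. (ii) *Proving that the description is needed.* A protocol has to output only one classifier, so a lower bound for describing the whole body does not apply automatically.

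For the first challenge, we encode each client's term of the FedFACT dual objective using the structure of the criterion. For the second, we construct clients whose own near-optimal classifiers reveal the data of another client. Our contributions are:

- We determine the one-shot communication exponent for the three criteria of [1] and for full confusion-matrix constraints (Table 1). To our knowledge, no lower bound on message length was known for this problem.
- For equalized odds with $m\ge3$, we obtain the exponent $1-\frac1{2m-1}$. For $m\ge4$, it is strictly smaller than those of the general compression methods reviewed below.
- We give a protocol whose upload depends on neither the tolerances nor the other clients. One upload therefore serves the entire trade-off.

## 2 Related Work

**Group Fairness in Machine Learning and FL.** Post-processing over a convex region of achievable rates originates with Hardt et al. [5]; see [6, 7] for multi-class versions. In FL, LoGoFair [2] and FedFACT [1] are iterative, and [3] is the closest one-shot method. Xue and Yu [8] give a non-interactive private method for binary demographic parity. Zeng et al. [9] show the limits of ensembling locally fair models. None of these works determines the necessary number of bits.

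**Compression of Convex Bodies and Distributions.** Bounded convex bodies in $\mathbb R^d$ need $\Theta(\varepsilon^{-(d-1)/2})$ bits [10]. For our problem, subsampling gives $\widetilde O(\varepsilon^{-2})$ bits. Approximating all box probabilities [11] gives $\widetilde O(\varepsilon^{-1})$ bits for the first three criteria.

The exponent $2(m-1)/(m+2)$ is known for approximating zonoids [12, 13] and for sketching sums of absolute values [14]. Our upper bound for $\kappa=2$ adapts Matoušek's argument [13], and the new part of that case is the lower bound for fair classification. For equal opportunity, the functions we encode are essentially support functions of max-zonoids [15]. We also borrow multiscale bit allocation [16], Fourier averaging over directions from discrepancy theory [17], and the linear box spline [18].

## 3 Preliminary

**Notation.** Let $\Delta_m$ be the probability simplex, $e_y$ its vertices and $u$ its center. Write $\mathbf 1_S$ for the indicator vector of $S$, and $\operatorname{osc}(z)=\max_y z_y-\min_y z_y$. Constants $c,C>0$ depend only on $m$ and on $\pi_0$ below. The notation $\widetilde O$ hides powers of $\log(1/\varepsilon)$.

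**Scores and confusion matrices.** We use the post-processing setting of [1], with labels $Y\in[m]$, groups $A\in\mathcal A$ and clients $K\in[N]$. A pair $(a,k)$ is a *cell*. Client $k$ knows, for each $a$, the law $\tau_{a,k}$ on $\Delta_m$ of the Bayes score $\eta=\mathbb P(Y=\cdot\mid X,a,k)$. The probabilities $\mathbb P(A=a,Y=y,K=k)$ are public, and the base rates satisfy $\mathbb P(Y=y\mid a,k)\ge\pi_0>0$.

Classifiers are randomized and may depend on the cell. The confusion matrix of $h$ in a cell is $\mathbf C=\mathbb E[\eta h^\top]$. Therefore

$$F_\tau(\mathbf M):=\int\max_y(\mathbf M^\top\eta)_y\,d\tau(\eta)=\max_h\langle\mathbf M,\mathbf C(h)\rangle .$$

This is the cell's term in the dual objective of [1].

**Fairness criteria.** A criterion is a vector statistic $s$ with a norm. Table 1 lists demographic parity (DP), equal opportunity (EOP) and equalized odds (EO) as defined in [1], together with termwise equalized odds (TEO) [7]. Here $\mathrm{TPR}_y=\mathbb P(\widehat Y=y\mid Y=y)$ and $\mathrm{FPR}_y=\mathbb P(\widehat Y=y\mid Y\ne y)$. For EO the norm is $\max_y\frac12(|\mathrm{TPR}_y|+|\mathrm{FPR}_y|)$, and otherwise it is the maximum norm. We take $m\ge2$ for DP and EOP, and $m\ge3$ for EO and TEO.

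*Table 1: Criteria and exponents. The third column describes the matrices for which $\langle\mathbf M,\mathbf C\rangle$ is a linear combination of accuracy and the entries of $s$.*

| Criterion | Statistic $s$ | $(\mathbf M^\top\eta)_y$ | $\kappa$ | $\theta=\frac{2(m-1)}{m+\kappa}$ |
|---|---|---|---|---|
| DP | $\mathbb P(\widehat Y=y)$ | $\alpha\eta_y+\beta_y$ | $m$ | $1-\frac1m$ |
| EOP | $\mathrm{TPR}_y$ | $\alpha_y\eta_y$ | $m$ | $1-\frac1m$ |
| EO | $\mathrm{TPR}_y,\mathrm{FPR}_y$ | $\alpha_y\eta_y+\beta_y$ | $m-1$ | $1-\frac1{2m-1}$ |
| TEO | $\mathbb P(\widehat Y=y\mid Y=i)$ | arbitrary | $2$ | $2-\frac6{m+2}$ |

Given tolerances $\xi^g,\xi^k\ge0$, let $\mathcal R^*$ be the least error rate subject to

$$\|s(h\mid A=a)-s(h)\|\le\xi^g,\qquad \|s(h\mid A=a,K=k)-s(h\mid K=k)\|\le\xi^k\qquad\text{for all }a,k. \tag{1}$$

**Definition 1 (One-Shot Calibration).** Each client sends one message to the server, receives a reply of any length, and outputs its classifier. The output is *$\varepsilon$-optimal* if its error rate is at most $\mathcal R^*+\varepsilon$ and it satisfies (1) with every tolerance increased by $\varepsilon$. A randomized protocol may use shared randomness and must be $\varepsilon$-optimal with probability at least $2/3$ on every input.

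## 4 Methodology

### 4.1 From Sketches to Bayes-Optimal Fair Classifiers

Call $z=(\text{accuracy},s)$ the *profile* of a classifier in a cell. For each $w$ with $\|w\|_1\le1$, we have $w\cdot z=\langle\mathbf M_w,\mathbf C\rangle$ for a public matrix $\mathbf M_w$. It has the form in Table 1, with parameters bounded by $1/\pi_0$.

> **Algorithm 1: FairSketch** (with $\delta=\varepsilon/6$)
>
> 1. **Each client** encodes, for each of its cells, a function $\widehat H$ such that $|\widehat H(w)-F_\tau(\mathbf M_w)|\le\delta$ whenever $\|w\|_1\le1$.
> 2. **The server** forms the sets $\widehat{\mathcal K}=\{z: w\cdot z\le\widehat H(w)+\delta\text{ whenever }\|w\|_1\le1\}$. It chooses one profile from each set to minimize the error rate subject to (1), and returns these profiles rounded to precision $\delta$.
> 3. **Each client** outputs classifiers whose profiles are nearest to the returned ones in the maximum norm.

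**Proposition 1.** *Algorithm 1 is $\varepsilon$-optimal for all score laws, all $N$ and all tolerances.*

The proof is in Appendix A.1.

### 4.2 Criterion-Specific Sketches via Multiscale Coding

It remains to bound the length of the encoding.

**Theorem 2.** *For every law $\tau$, the function $F_\tau$ can be encoded to uniform error $\varepsilon$, over the matrices of Table 1 with parameters in $[-1,1]$, using*

- *$O(\varepsilon^{-\theta})$ bits for DP and EOP;*
- *$\widetilde O(\varepsilon^{-\theta})$ bits for EO and TEO.*

*Hence Algorithm 1 can be run deterministically, with each client sending $|\mathcal A|$ sketches of this size.*

The last statement follows from the homogeneity of $F_\tau$. The encodings are constructed in Appendices A.2–A.4.

### 4.3 Matching Lower Bounds via Ties Between Classes

**Theorem 3.** *For each criterion and each $m$ there is $\xi_0>0$ with the following property. Take two clients, two groups, uniform base rates and any tolerances in $[0,\xi_0]$. For all sufficiently small $\varepsilon$, every deterministic $\varepsilon$-optimal one-shot protocol requires a message of $\Omega(\varepsilon^{-\theta})$ bits.*

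*Randomized protocols require $\Omega(\varepsilon^{-\theta})$ bits for DP and EOP, and $\Omega(\varepsilon^{-\theta}/\log(1/\varepsilon))$ bits for EO and TEO. These bounds persist if the score laws must have densities, as in Assumption 1 of [1].*

The proof is in Appendix B. Informally, a perturbation of $\tau$ on a grid of mesh $\gamma$ carries $\gamma^{-(m-1)}$ bits, and $F_\tau$ detects it along sets where classes tie. For DP and EOP, the informative sets are the points where all $m$ classes tie. EO can tilt the lines where $m-1$ classes tie, and TEO can tilt the boundary between two classes freely. A $\kappa$-fold tie set meets $\gamma^{-(m-\kappa)}$ grid cells, each contributing about $\pm\gamma^m$. After cancellation the signal is $\gamma^{(m+\kappa)/2}$, and setting it equal to $\varepsilon$ gives the exponent.

### 4.4 Discussion

**Comparing the criteria.** For five classes, the exponents are $4/5$ for DP and EOP, $8/9$ for EO and $8/7$ for TEO. Controlling false positives thus has a polynomial cost, and controlling each type of confusion separately has a further one.

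**Controllability.** The server can change tolerances or admit new clients without a new upload from the existing ones. If every tolerance is at least $\xi>0$, the constraints can also be met exactly. It suffices to replace each prediction by a uniform guess with probability $\varepsilon/(\xi+\varepsilon)$, which adds at most $\varepsilon/\xi$ to the error rate.

## 5 Conclusion

One exchange suffices to approach the Bayes-optimal classifier under global and local fairness constraints. The necessary message length has exponent $2(m-1)/(m+\kappa)$, and FairSketch attains it for each of the four criteria.

## A Proofs of the Upper Bounds

### A.1 Proof of Proposition 1

The achievable profiles of a cell form a compact convex set $\mathcal K$, since they are a continuous linear image of the weak-* compact convex set of classifiers. Its support function is $F_\tau(\mathbf M_w)$. Hence $\mathcal K\subseteq\widehat{\mathcal K}$, and by separation every point of $\widehat{\mathcal K}$ is within $2\delta$ of $\mathcal K$ in the maximum norm.

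Constant classifiers satisfy (1), so the server's program is feasible, and its value is at most $\mathcal R^*$. The output profiles are within $3\delta$ of its solution. Overall accuracy and every coordinate of a pooled statistic are convex combinations of cell coordinates with public weights. The error rate therefore changes by at most $3\delta$, and each disparity by at most $6\delta$. ∎

### A.2 Proof of Theorem 2 for EO

Throughout Appendix A it suffices to achieve error $O(\varepsilon)$. We use the following count.

**Lemma A.1.** *For $0<\vartheta<1$, a vector of $n$ nonnegative integers with sum at most $T$ has at most $\exp(C_\vartheta n^{1-\vartheta}T^\vartheta)$ possible values.*

*Proof.* We may assume $T$ is a positive integer. Let $x=\min(n,T)$ and $y=\max(n,T)$. Then $\log\binom{n+T}{n}\le x\log(2ey/x)\le C_\vartheta x(y/x)^{\min(\vartheta,1-\vartheta)}$. ∎

**Dyadic decomposition.** Let $J=\lceil\log_2(1/\varepsilon)\rceil$. Round each coordinate of $\eta$ down to the grid $2^{-J}\{0,\dots,2^J-1\}$. This changes $F_\tau$ by at most $\varepsilon$, and we keep the name $\tau$.

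For each $t$, the grid points $x$ with $\alpha_yx+\beta_y\le t$ form an initial or final segment. This segment is the disjoint union of its maximal dyadic intervals, of which there is at most one per level. For a dyadic box $R$, let $w_R$ be the measure of those $t\in[-2,2]$ for which every side of $R$ is such a maximal interval. Since

$$\max_y(\alpha_yx_y+\beta_y)=2-\int_{-2}^2\prod_y\mathbb I[\alpha_yx_y+\beta_y\le t]\,dt,$$

we have $F_\tau=2-\sum_Rw_R\,\tau(R)$.

Say that $R$ has *shape* $j\in\{0,\dots,J\}^m$ if its side lengths are $2^{-j_y}$, and put $l=\max_yj_y$. Then

$$w_R\le4\cdot2^{-l},\qquad\sum_{R\text{ of shape }j}w_R\le4. \tag{2}$$

For the first bound, an interval of level $l\ge1$ lies in the segment while its parent does not only for a range of $t$ of length at most $|\alpha_y|2^{-l}$. For the second, each $t$ uses at most one box of each shape.

**Rounding.** Independently round each $\tau(R)$, without bias, to an adjacent multiple of

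$$\delta_l=c\,\varepsilon\,2^{l/2}J^{-(m+1)/2}.$$

By (2), $\sum_Rw_R^2\delta_l^2\le2^{m+4}c^2\varepsilon^2/J$. By Hoeffding's inequality, the error at a fixed $(\alpha,\beta)$ exceeds $\varepsilon$ with probability at most $2\exp(-J/(2^{m+3}c^2))$.

An $\varepsilon$-net of the parameters has $2^{O(J)}$ points. For small $c$, the error is therefore at most $\varepsilon$ on the whole net with probability at least $3/4$. The decoder uses the nearest net point, which suffices because $F_\tau$ is Lipschitz.

**Length.** For each shape, the integer multipliers have expected sum $1/\delta_l$. By Markov's inequality, with probability at least $3/4$ all these sums are at most $4(J+1)^m/\delta_l$. Fix a rounding with both properties.

Only $O(2^{l(m-1)})$ boxes of a given shape meet the simplex. By Lemma A.1, that shape costs

$$\widetilde O\big(2^{l(m-1)(1-\theta)}\,2^{-l\theta/2}\,\varepsilon^{-\theta}\big)$$

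bits. For $\theta=\frac{2m-2}{2m-1}$ the powers of $2^l$ cancel. There are $(J+1)^m$ shapes, which proves the bound. ∎

### A.3 Proof of Theorem 2 for TEO

Let $D=m-1\ge2$. We use the theorem of [19] that any $n$ points in $\mathbb R^D$ have a spanning path in which every half-space separates the endpoints of only $O(n^{1-1/D})$ edges. For points in the simplex, integrating over axis-parallel half-spaces shows that this path has length $O(n^{1-1/D})$.

After an initial rounding, $\tau$ has a finite number $n$ of atoms. Cut their path into groups of $m+1$ consecutive atoms. By Markov's inequality, at least half of the groups have mass $O(1/n)$ and diameter $O(n^{-1/D})$.

Each such group is affinely dependent. Move its weights along an affine dependence until one weight vanishes. Choose between the two directions so that the move has mean zero, independently across groups. This preserves each group's mass and mean, and removes a constant fraction of all atoms.

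Fix $\mathbf M$. A group on which one label is always optimal contributes no error. The other groups are cut by one of the half-spaces $\{(\mathbf M^\top\eta)_y\ge(\mathbf M^\top\eta)_{y'}\}$. There are $O(n^{1-1/D})$ of them, and each contributes a centered error of size $O(n^{-1-1/D})$. Hoeffding's inequality on an $n^{-2}$-net of matrices gives an outcome with uniform error

$$O\big(n^{-(D+3)/(2D)}\sqrt{\log n}\big)=O\big(n^{-1/\theta}\sqrt{\log n}\big).$$

Repeat until $n\le\varepsilon^{-\theta}\log(1/\varepsilon)$. The errors sum geometrically to $O(\varepsilon)$, since $\theta<2$. Each remaining atom and its weight take $O(\log(1/\varepsilon))$ bits. ∎

### A.4 Proof of Theorem 2 for DP and EOP

The *$\delta$-entropy* of a function class is the logarithm of its covering number at radius $\delta$ in the uniform norm.

**Lemma A.2.** *Let $r\ge2$. Let $f$ be smooth, with $|f^{(i)}(t)|\le C_ie^t$ for all $t\le0$ and $i\ge0$. For sub-probability measures $\nu$ on $(-\infty,0]^r$, define*

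$$G_\nu(\lambda)=\iint f(t)\,\mathbb I\big[t<\min_y(x_y+\lambda_y)\big]\,dt\,d\nu(x)$$

*on $\Lambda=\{\lambda\in(-\infty,0]^r:\lambda_r=0\}$. These functions have $\varepsilon$-entropy $O(\varepsilon^{-(1-1/r)})$.*

*Proof.* **Splitting by scale.** Take a smooth nondecreasing $\psi_0$ equal to $0$ below $1/2$ and $1$ above $1$. For $i\ge1$, put $\psi_i(s)=\psi_0(2^is)-\psi_0(2^{i-1}s)$. This function is nonnegative and supported in $(0,2^{1-i}]$, and $\sum_{i\ge0}\psi_i(s)=\mathbb I[s>0]$. Thus $G_\nu=\sum_{j\in\mathbb Z_{\ge0}^r}G_j$, where

$$G_j(\lambda)=\iint f(t)\prod_y\psi_{j_y}(x_y+\lambda_y-t)\,dt\,d\nu(x).$$

Fix $j$, let $l=j_{y^*}$ be its largest entry, and put $\rho=\sum_y(l-j_y)$. On the hyperplane $\lambda_r=0$, use the coordinates $v_y=\lambda_y-\lambda_{y^*}$ for $y\ne y^*$.

Consider the unit lattice cubes $U$ that meet $\Lambda$, and set $\omega_U=\sup_Ue^{\min_y\lambda_y}$. On $\Lambda$ we have $\min_y\lambda_y=-\|\lambda\|_\infty$, so every positive power of $\omega_U$ is summable over $U$.

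Divide $U$ into $n_j=2^{(r-1)l-\rho}$ boxes $Q$ with sides $2^{-j_y}$. Let $\|g\|_Q$ be the $C^{4r}$ norm of $g$ after $Q$ is rescaled to a unit cube. We claim that

$$\sum_{Q\subset U}\|G_j\|_Q\le E_{j,U}:=C2^{-l}\omega_U. \tag{3}$$

By the triangle inequality, it suffices to treat a point mass $x$. Substituting $s=x_{y^*}+\lambda_{y^*}-t$ gives

$$G_j=\int f(x_{y^*}+\lambda_{y^*}-s)\,\psi_l(s)\prod_{y\ne y^*}\psi_{j_y}(v_y+x_y-x_{y^*}+s)\,ds.$$

On the support of the integrand, the argument of $f$ is at most $\min_y\lambda_y$. A derivative in $v_y$ costs a factor $O(2^{j_y})$, which the rescaling cancels.

If $l=0$, there is one box, and integrating $e^t$ proves (3). If $l\ge1$, then $s$ ranges over an interval of length at most $2^{1-l}$, so each box contributes $O(2^{-l}\omega_U)$. The integrand also vanishes unless $|v_y+x_y-x_{y^*}|\le2^{1-j_y}$ whenever $j_y\ge1$. Only $O(1)$ boxes of $U$ meet this condition, which proves (3).

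**Coding one piece.** Let $\vartheta\in[1/4,1)$ and $\delta>0$. First encode the integers $a_Q=\lfloor\|G_j\|_Q/\delta\rfloor$ using Lemma A.1. Where $a_Q=0$, approximate $G_j$ by zero.

On the other boxes, we use the fact that the unit ball of $C^q([0,1]^d)$ has $\delta'$-entropy $O(\delta'^{-d/q})$ [20]. Accuracy $\delta$ on $Q$ thus costs $O(a_Q^\vartheta)$. By Hölder's inequality, the functions $G_j$ on $U$ have $\delta$-entropy at most

$$C\,n_j^{1-\vartheta}(E_{j,U}/\delta)^\vartheta. \tag{4}$$

**Allocating the error.** Define $L$ by $2^{-rL}=\varepsilon$, and choose

$$\delta_{j,U}=\varepsilon\,\omega_U^{1/2}\,2^{-(|l-L|+\rho)/(4r)}.$$

At most $(\rho+1)^r$ indices $j$ share given values of $l$ and $\rho$. Since $\omega_U\le1$, the total error at any point is $O(\varepsilon)$.

Take $\vartheta=1-\frac3{2r}$ if $l\le L$, and $\vartheta=1-\frac1{2r}$ otherwise. In both cases,

$$(r-1)l(1-\vartheta)+(rL-l)\vartheta=(r-1)L-|l-L|/2.$$

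Hence (4) is at most $C\,2^{(r-1)L}\,\omega_U^{1/8}\,2^{-|l-L|/4-\rho/(4r)}$. Summing over $U$ and $j$ gives $O(2^{(r-1)L})$, as required. ∎

To deduce the theorem, we use

$$\max_yz_y=\sum_{S\ne\emptyset}(-1)^{|S|+1}\min_{y\in S}z_y.$$

A singleton $S$ needs only a mean, which costs $O(\log(1/\varepsilon))$ bits. For each larger $S$, we use one code for each possible position of the largest $\lambda_y$.

*DP.* The case $\alpha=0$ is trivial. Otherwise,

$$F_\tau=\max\beta+|\alpha|\,\mathbb E\max_y(\pm\eta_y+\lambda_y),\qquad\lambda_y=\max\Big\{\frac{\beta_y-\max\beta}{|\alpha|},\,-1\Big\}.$$

Clipping at $-1$ has no effect because $\operatorname{osc}(\eta)\le1$. For each $S$, subtract $\max_S\lambda$. Then apply Lemma A.2 with $x_y=\pm\eta_y-1$ and with $f$ equal to $1$ on $[-3,0]$ and $0$ below $-4$.

*EOP.* If some $\alpha_y$ is positive, discard the nonpositive ones. Otherwise $F_\tau=-\mathbb E\min_y|\alpha_y|\eta_y$. In both cases it suffices to encode $\mathbb E\min_{y\in S}|\alpha_y|\eta_y$ for nonzero $\alpha_y$, normalized so that $\max_S|\alpha_y|=1$. Apply Lemma A.2 with $f(t)=e^t$, $x_y=\log\eta_y$ and $\lambda_y=\log|\alpha_y|$. Scores with a zero coordinate in $S$ contribute nothing. ∎

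## B Proof of Theorem 3

### B.1 The Hard Instances

Give cells $(1,1)$ and $(0,2)$ probability $3/8$ each, and cells $(0,1)$ and $(1,2)$ probability $1/8$ each. Every score law will have mean $u$. Any such law is realized by taking $X=\eta$ and drawing $Y$ from $\eta$.

The statistic is now the same linear function of $\mathbf C$ in every cell. Let $\mathcal E$ be the affine space of statistics of real matrices with row sums $1/m$. Let $P$ be the unit ball of the criterion's norm in the direction space of $\mathcal E$; it is a polytope.

Write $s_{ak}$ for the cell statistics. Put $d_1=s_{11}-s_{01}$ and $d_2=s_{12}-s_{02}$, and let $d_3$ be the pooled statistic of group 0 minus that of group 1. Then

$$s_{02}=s_{01}+\tfrac32d_1+\tfrac12d_2+2d_3. \tag{5}$$

The constraints (1) say that $d_i\in r_iP$, where $(r_1,r_2,r_3)=(\frac43\xi^1,\frac43\xi^2,2\xi^g)$. An $\varepsilon$-optimal output has $d_i\in(r_i+2\varepsilon)P$. Set $\bar r=\frac32r_1+\frac12r_2+2r_3$.

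**Anchors.** Call $v_y=(e_y+u)/2$ the *anchors*. The *completion* of a measure $\nu$ on $\Delta_m$ is

$$\bar\nu=\nu+\sum_y\rho_y\delta_{v_y},\qquad\text{where }\sum_y\rho_yv_y=u-\int\eta\,d\nu .$$

If $\nu$ has mass at most a small constant $c_0$, then $\rho_y=1/m+O(c_0)$, so $\bar\nu$ is a probability law with mean $u$. Client 1 holds such a law $\tau=\bar\nu$ in cell $(0,1)$, and a fixed law in its other cell. We take $c_0$ and $\xi_0$ small enough for the fixed neighborhoods used below.

**A local bump.** For smooth increasing $\varphi$, $z\in\mathbb R^r$ and $\gamma>0$,

$$\sum_{S\subseteq[r]}(-1)^{|S|+1}\varphi\big(\max(z+\gamma\mathbf 1_S)\big)=\big(\varphi(\min z+\gamma)-\varphi(\max z)\big)_+. \tag{6}$$

This follows by integrating $\varphi'(t)$ against the identity

$$\sum_S(-1)^{|S|}\,\mathbb I[\max(z+\gamma\mathbf 1_S)\le t]=\prod_y\mathbb I[z_y\le t<z_y+\gamma].$$

For $r\ge2$, the same alternating sum annihilates every affine function of $\mathbf 1_S$.

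**Indexing.** Suppose one party holds $b\in\{0,1\}^n$ and another holds $i$. A one-way message from which the second party recovers $b_i$ with probability $2/3$ needs $\Omega(n)$ bits, even with shared randomness [21]. This applies here because client 2 can simulate the server from client 1's message.

For DP and EOP, the bits are indexed by the $n\asymp\gamma^{-(m-1)}$ points $i\in\mathbb Z^{m-1}\times\{0\}$ with $\|\gamma i\|_\infty\le c$. Call $(i,S)$ *active* if $|S|\equiv b_i\pmod2$.

### B.2 Demographic Parity

For $\sigma\in\Delta_m$ near $u$, let $\tau^\sigma$ be the completion of $\frac12\delta_\sigma$. Its anchor weights are $\rho_y=\frac3{2m}-\sigma_y>0$. Under this law,

$$\text{accuracy}\le\sigma\cdot s+\mathbb E\max_y(\eta_y-\sigma_y).$$

Equality holds when each anchor $v_y$ is labeled $y$. It is thus attainable for every $s\in\rho+\frac12\Delta_m$, a set containing a fixed neighborhood of $u$.

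Fix $\sigma^\circ$ near $u$ that has a unique maximizer $d^*$ on $P$. Since $P$ is a polytope, all $\sigma$ near $\sigma^\circ$ satisfy

$$\sigma\cdot(d^*-d)\ge c\|d^*-d\|\qquad\text{for }d\in P. \tag{7}$$

Give cell $(1,1)$ the law $\tau^{\sigma^\circ}$, and both cells of client 2 the law $\tau^\sigma$. With $\lambda=3\sigma^\circ+4\sigma$, equation (5) bounds the overall accuracy by

$$8\,\mathrm{Acc}\le(\mathrm{acc}_{01}+\lambda\cdot s_{01})+(3\sigma^\circ+6\sigma)\cdot d_1+3\sigma\cdot d_2+8\sigma\cdot d_3+\text{const}. \tag{8}$$

**Encoding the bits.** Let $\Pi$ be the orthogonal projection onto vectors with sum zero. For each active $(i,S)$, let $\nu$ put mass $c_1/n$ at $u+\Pi(\gamma\mathbf 1_S-3\gamma i-7\sigma^\circ)$, where $c_1$ is a small constant. The anchor weights do not depend on $b$. By (6), the function $F_b(\lambda)=\int\max_y(\eta_y+\lambda_y)\,d\bar\nu$ satisfies

$$F_b(\lambda)=F_0(\lambda)+\frac{c_1}n\sum_ib_i\big(\gamma-\operatorname{osc}(\lambda-7\sigma^\circ-3\gamma i)\big)_+.$$

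**Reading a bit.** Given $i$, client 2 takes $\sigma=\sigma^\circ+\frac14\Pi(3\gamma i+z^\circ)$, where $z^\circ=\frac\gamma m(0,1,\dots,m-1)$. At the resulting $\lambda$, every atom of $\bar\nu$ has a unique best label, with margin at least $\gamma/m$. Only the $i$-th bump is nonzero near $\lambda$, so the best labels have statistic

$$s^*=\nabla F_b(\lambda)=\nabla F_0(\lambda)+b_i\frac{c_1}n(e_1-e_m).$$

The margin gives $\mathrm{acc}_{01}+\lambda\cdot s_{01}\le F_b(\lambda)-\frac\gamma m\|s_{01}-s^*\|$.

Since $s^*=u+O(c_0)$, the choice $s_{01}=s^*$ and $d_j=r_jd^*$ is feasible and attains equality in (8). Compare an $\varepsilon$-optimal output with this choice, applying (7) on $(r_j+2\varepsilon)P$. We obtain

$$\gamma\|s_{01}-s^*\|+\sum_j\|d_j-r_jd^*\|\le C\varepsilon.$$

By (5), client 2's own statistic satisfies $\|s_{02}-\bar rd^*-s^*\|\le C\varepsilon/\gamma$. This determines $b_i$ when $\gamma^m$ is a sufficiently large multiple of $\varepsilon$. The message therefore has $\Omega(n)=\Omega(\varepsilon^{-(1-1/m)})$ bits. ∎

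### B.3 A Test for the Other Three Criteria

For EOP, EO and TEO, the matrices in Table 1 correspond exactly to the linear functionals $\mathbf M(s)=\langle\mathbf M,\mathbf C\rangle$. Accuracy is $\mathbf I(s)$. Let $\mathbf C^\circ$ have columns $v_y/m$, and let $s^\circ$ be its statistic.

**Lemma B.1.** *There is a nonempty open set $W$ of these matrices, as close to $\mathbf I$ as desired, with the following property. For each $t$ in a fixed neighborhood of $s^\circ$ in $\mathcal E$, client 2 has an input and a test of its own output such that, whenever the joint output is $\varepsilon$-optimal:*

1. *if the test accepts, then $\mathbf M(t)\le F_\tau(\mathbf M)+C\varepsilon$ for every $\mathbf M\in W$;*
2. *if $t$ is achievable under $\tau$ and $\mathbf M(t)\ge F_\tau(\mathbf M)-\varepsilon$ for some $\mathbf M\in W$, then the test accepts.*

*Proof.* Choose a vertex $d^*$ of $P$ that maximizes $\mathbf I$. Let $\mathcal N$ be the open cone of functionals maximized on $P$ only at $d^*$. Adding a nonnegative multiple of $\mathbf I$ preserves membership in $\mathcal N$. Let $W$ consist of the matrices $\mathbf I+\mathbf L$ with $\mathbf L\in\mathcal N$ small.

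Give cells $(1,1)$ and $(1,2)$ the uniform law on the points $(3e_y+u)/4$. Labeling the $y$-th point according to the distribution $\frac23e_y+\frac13u$ produces $\mathbf C^\circ$. These distributions are strictly positive and the points are linearly independent. Hence both cells can achieve every statistic in $\mathcal E$ near $s^\circ$.

Put $t'=t+\bar rd^*$. Choose $\mathbf C$ near $\mathbf C^\circ$ with row sums $1/m$ and statistic $t'$. In cell $(0,2)$, place one atom at each normalized column of $\mathbf C$, with mass equal to the column sum. Labeling the $y$-th atom $y$ achieves $t'$.

The $y$-th atom is near $v_y$, so relabeling a mass $x$ loses at least $x/4$ in accuracy. It moves the statistic by at most $mx$. Thus, for small $\mathbf L$,

$$(\mathbf I-\mathbf L)(t'-s_{02})\ge c\|t'-s_{02}\|. \tag{9}$$

The test accepts if $\|s_{02}-t'\|\le C_1\varepsilon$, for a large constant $C_1$.

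For part 1, equation (5) gives $\mathbf M(s_{02})\le F_\tau(\mathbf M)+(\bar r+8\varepsilon)\mathbf M(d^*)$. Substituting $s_{02}=t+\bar rd^*+O(\varepsilon)$ proves the claim.

For part 2, write $\mathbf M=\mathbf I+\mathbf L$. By (5),

$$2\,\mathrm{Acc}=\mathbf M(s_{01})+(\mathbf I-\mathbf L)(s_{02})+(\tfrac34\mathbf I+\tfrac32\mathbf L)(d_1)+(\tfrac14\mathbf I+\tfrac12\mathbf L)(d_2)+2\mathbf L(d_3).$$

The choice $s_{01}=t$, $s_{02}=t'$, $d_i=r_id^*$ is feasible. The output exceeds this choice by at most $\varepsilon$ in the first term. It exceeds it by $O(\varepsilon)$ in the last three terms, whose functionals lie in $\mathcal N$. Near-optimality therefore forces $(\mathbf I-\mathbf L)(t'-s_{02})\le C\varepsilon$, and (9) shows that the test accepts. ∎

For $\mathbf M\in W$, each anchor $v_y$ has the unique best label $y$. Every maximizing statistic is therefore $s^\circ+O(c_0)$ and lies in the neighborhood of the lemma.

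### B.4 Equal Opportunity

Fix $\alpha^\circ\in W$ and put $\alpha^i_y=\alpha^\circ_ye^{3\gamma i_y}$. These vectors lie in $W$ when $\|\gamma i\|_\infty\le c$.

For each active $(i,S)$, define $x$ by $x_y=e^{\gamma\mathbb I[y\in S]}/\alpha^i_y$, and let $\nu$ put mass $c_1\|x\|_1/n$ at $x/\|x\|_1$. Again the anchor weights do not depend on $b$. Applying (6) with $\varphi=\exp$ to $F_b=F_{\bar\nu}$ gives

$$F_b(\alpha)=F_0(\alpha)+\frac{c_1}n\sum_ib_i\,\Psi(\log\alpha-\log\alpha^i),\qquad\Psi(z)=(e^{\min z+\gamma}-e^{\max z})_+.$$

Near $\alpha^i$, this function depends only on $b_i$. So does the set of statistics maximizing $\alpha^i$, because it is determined by the subdifferential there. Let $t^i$ be such a maximizer for $b_i=1$, and apply Lemma B.1 to $t^i$.

If $b_i=1$, the test accepts. If $b_i=0$, then $\alpha^i(t^i)=F_b(\alpha^i)+c_1(e^\gamma-1)/n$, so the test rejects when $\gamma^m$ is a sufficiently large multiple of $\varepsilon$. The indexing bound gives $\Omega(\varepsilon^{-(1-1/m)})$ bits. ∎

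### B.5 Equalized Odds and Termwise Equalized Odds

**Lemma B.2.** *For small $\gamma$, there are $\exp(c\gamma^{-(m-1)})$ measures $\nu$ of mass at most $c_0$ whose functions $F_{\bar\nu}$ are pairwise at least $c\gamma^{(m+\kappa)/2}$ apart in the uniform norm on $W$.*

*Proof.* Identify $\eta$ with its first $D=m-1$ coordinates. Fix $\mathbf M_0\in W$ and an interior point $\eta^\circ$ at which exactly the classes $1,\dots,\kappa$ have the top score. Such a point exists for $\mathbf I$. It persists for nearby matrices because the tie equations are independent.

**Tilting the tie set.** Define matrices $\mathbf M_p$ for $p\in\mathbb R^{m-\kappa}$ as follows.

- For EO, replace $\alpha_\kappa$ by $\alpha_\kappa+p$.
- For TEO, add $\sum_{j=2}^Dp_j\eta_j$ to the score of class 1.

Consider the affine map

$$T_p(\eta)=\big((\mathbf M_p^\top\eta)_y-(\mathbf M_p^\top\eta)_\kappa\big)_{y<\kappa},$$

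and let $\Phi(p,\zeta)\in\mathbb R^D$ be the gradient of $\zeta\cdot T_p$. For EO,

$$\Phi(p,\zeta)=\Big(\alpha_1\zeta_1,\dots,\alpha_{D-1}\zeta_{D-1},\,-(\alpha_D+p)\sum_y\zeta_y\Big).$$

For TEO, $\Phi(p,\zeta)=\zeta\,(g+(0,p))$ for a vector $g$ with $g_1\ne0$. In both cases, $\Phi$ has an invertible derivative at $p=0$, $\zeta=e_1/2$.

Choose $c_2>0$, a cube $U$ around $\eta^\circ$ and a small range of $p$ such that:

- $\mathbf M_p+\mathbf 1\beta^\top\in W$ whenever $\|\beta\|_\infty\le c_2$;
- for these matrices, only classes $1,\dots,\kappa$ can win on $U$;
- $\|T_p\|_\infty\le c_2/4$ on $U$.

**A Fourier estimate.** Let $\nu,\nu'$ be supported on $U$. Put $\mu=\nu-\nu'$ and $\delta=\sup_W|F_{\bar\nu}-F_{\bar\nu'}|$.

For $v\in\mathbb R^{\kappa-1}$ with $\|v\|_\infty\le c_2/2$, apply (6) to the shifts $\beta=(-v,0,\dots,0)+\gamma\mathbf 1_S$, where $S\subseteq[\kappa]$. The anchors contribute affine functions of $\beta$, which cancel. Hence

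$$\Big|\int\Psi(T_p\eta-v)\,d\mu(\eta)\Big|\le2^\kappa\delta,\qquad\text{where now }\Psi(v)=\big(\gamma-\operatorname{osc}(v,0)\big)_+.$$

For all other $v$, the integral vanishes. Its $L^2$ norm in $v$ is therefore $O(\delta)$.

The function $\Psi$ is even, nonnegative and supported in $[-\gamma,\gamma]^{\kappa-1}$, with integral $c\gamma^\kappa$. Thus $\widehat\Psi(\zeta/\gamma)\ge c\gamma^\kappa$ for $\|\zeta\|_1\le1$. The Fourier transform of the image of $\mu$ under $T_p$ has modulus $|\widehat\mu(\Phi(p,\cdot))|$. Plancherel's theorem and a change of scale give

$$\int_{\|\zeta\|_1\le1}\big|\widehat\mu\big(\Phi(p,\zeta)/\gamma\big)\big|^2\,d\zeta\le C\delta^2\gamma^{-2\kappa}\gamma^{\kappa-1}.$$

Integrate over $p$ and apply the inverse function theorem. For a fixed cube $Q\subset\mathbb R^D$ of side $a$, we obtain

$$\int_Q|\widehat\mu(\omega/\gamma)|^2\,d\omega\le C\delta^2\gamma^{-\kappa-1}. \tag{10}$$

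**The packing.** The lattice $(2\pi\gamma/a)\mathbb Z^D$ has $n\asymp\gamma^{-D}$ points in $U$. If $\mu$ is supported on them, orthogonality makes the left side of (10) equal to $a^D\sum_x\mu(\{x\})^2$.

By the Gilbert–Varshamov bound, there are $e^{cn}$ subsets of these points with pairwise symmetric differences of size at least $n/4$. For each subset, let $\nu$ put mass $c_0/n$ on each of its points. For two distinct subsets, $\sum_x\mu(\{x\})^2\ge c\gamma^D$. Then (10) gives $\delta^2\ge c\gamma^{m+\kappa}$. ∎

**Recovering the law from the message.** The statistics achievable under $\tau=\bar\nu$ contain a ball of constant radius in $\mathcal E$. Indeed, the anchors are linearly independent and have masses at least $1/(2m)$. Perturbing the uniform guess on them therefore produces every small change of $\mathbf C$ with zero row sums.

For $\mathbf M\in W$, mix a maximizing statistic with this ball, giving the ball weight $c\varepsilon$. The result is an achievable ball of radius $c'\varepsilon$ on which $\mathbf M(t)\ge F_\tau(\mathbf M)-\varepsilon$. A fixed net $\mathcal T$ of $\varepsilon^{-O(1)}$ points near $s^\circ$ meets every such ball.

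Given client 1's message in a deterministic protocol, simulate the test of Lemma B.1 for every $t\in\mathcal T$. The two parts of that lemma give

$$\Big|\max_{t\text{ accepted}}\mathbf M(t)-F_\tau(\mathbf M)\Big|\le C\varepsilon\qquad\text{for all }\mathbf M\in W.$$

Take $\gamma^{(m+\kappa)/2}$ to be a sufficiently large multiple of $\varepsilon$. The message then identifies the measure in Lemma B.2, so it has $\Omega(\gamma^{-(m-1)})=\Omega(\varepsilon^{-\theta})$ bits.

For a randomized protocol, take $O(\log(1/\varepsilon))$ independent messages and decide each test by majority. With probability at least $2/3$, all decisions obey Lemma B.1, and the messages together identify the measure. Fixing the randomness for a uniformly chosen measure shows that their total length is $\Omega(\varepsilon^{-\theta})$. ∎

### B.6 Score Laws with Densities

All atoms used above stay a fixed distance from the boundary of the simplex. Replace $\eta$ by $\eta+\varepsilon Z$, where $Z$ is independent and uniform on the unit ball of the sum-zero hyperplane. The new laws have densities and the same means.

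A classifier that uses only $\eta$ keeps its confusion matrix, so $\mathcal R^*$ does not increase. Conversely, averaging a classifier of $\eta+\varepsilon Z$ over $Z$ gives a classifier for the original law whose confusion matrix differs by $O(\varepsilon)$. An $\varepsilon$-optimal protocol for laws with densities therefore gives an $O(\varepsilon)$-optimal protocol for our instances. This completes the proof of Theorem 3. ∎

## C Limitations

The results are worst-case and asymptotic for fixed $m$, and the constants grow with $m$. We bound communication, not running time or the statistical error of estimating the scores. A polylogarithmic gap remains for EO and TEO. The lower bounds use two clients of equal weight, so they leave open how much randomization can save when every client is small.
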